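# Which Value Function Structures Can Approximate Dynamic Programming Enforce?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Many approximate dynamic programming (ADP) algorithms force each estimate to have a shape that the optimal value function is known to have. Jiang and Powell proved that this converges when the shape is monotonicity. We determine all shapes for which it can be made to converge, from every initialization, in discounted problems. A closed class of functions that is invariant under adding constants can be enforced at every discount factor if and only if it is a *lattice* in the pointwise order. Necessity holds for all continuous update schemes, whatever their parametrization and auxiliary memory, and for all schemes that converge on one-period problems. If a continuous scheme must also respond to every observation, as Monotone–ADP does, then only classes defined by monotonicity and Lipschitz-type constraints remain. For each convex class we find the exact critical discount factor, which lies between $1/2$ and $1$. In particular, concavity can be enforced in any dimension, though not by least squares, while supermodularity and separability cannot be enforced at discount factors above $4/5$.

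## 1. Introduction

An ADP algorithm alternates between two operations. It computes a Bellman backup of its current estimate at a sampled state, and it folds the result into the estimate. When the optimal value function has a known shape, it is natural to require the second operation to preserve that shape. One observation can then correct many states, and the optimization inside the next backup stays tractable.

Jiang and Powell (2015) carried out this program for functions that are monotone on a partially ordered set. Their algorithm, Monotone–ADP, converges almost surely under asynchronous sampling and noise. They derive it from a principle that makes sense for any shape: keep the newest smoothed observation, and change the rest of the estimate as little as possible. They propose extensions to discounted problems and to basis functions, and leave the analysis of basis functions open. The same principle is available in many other settings.

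- **Inventory.** Value functions are $K$-convex under fixed ordering costs (Scarf, 1960) and $L^\natural$-convex under lost sales (Zipkin, 2008).
- **Resource allocation.** Value functions are often concave, and are commonly represented by separable concave functions (Powell et al., 2004).
- **Economics.** Complementarities lead to supermodular value functions (Topkis, 1998).
- **Reinforcement learning.** The value function is assumed to lie in the span of given features, or in another parametric family.

This paper determines which structures can be enforced, and the answer depends on their order properties. We make three contributions.

1. A structure can be enforced at all discount factors exactly when any two of its members have a least upper bound and a greatest lower bound *within the class*. For such classes we give convergent algorithms.
2. It can be enforced without ever ignoring an observation exactly when these bounds are the pointwise maximum and minimum. This means that the class is defined by constraints $V(s)-V(t)\le c(s,t)$. Monotonicity is thus close to the only structure for which the principle behind Monotone–ADP is reliable.
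3. Every convex structure has a critical discount factor, which we identify as the reciprocal of a geometric constant of the class.

Section 2 reviews earlier work. Sections 3 and 4 describe the model and the algorithms, and Section 5 gives the assumptions. Section 6 states and proves the theorems, with some supporting proofs deferred to Appendix A. Section 7 treats specific structures, and Section 8 concludes.

## 2. Literature Review

Monotonicity-preserving updates were introduced by Papadaki and Powell (2002). Kunnumkal and Topaloglu (2008) proved convergence of a monotone form of $Q$-learning for discounted problems, and Jiang and Powell (2015) treated partial orders over a finite horizon. Topaloglu and Powell (2003), Powell et al. (2004) and Nascimento and Powell (2009) maintain one-dimensional or separable concavity by keeping slopes monotone. Mousavi and Glynn (2013) study convex projections for evaluating a fixed policy, and Krishnamurthy (2015) describes $Q$-learning with submodularity constraints. Each of these papers analyzes a particular method for a particular structure.

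A second literature concerns the stability of function approximation. Gordon (1995) showed that fitted value iteration converges when the fitting map is nonexpansive in the supremum norm, and identified expansion as the source of failure. See also Tsitsiklis and Van Roy (1996) and Stachurski (2008). Baird (1995) and Tsitsiklis and Van Roy (1996) gave divergent examples with linear features, and de Farias and Van Roy (2000) studied the existence of fixed points. Such examples defeat a given method. To our knowledge, no earlier result characterizes the classes for which some method works, or gives their critical discount factors.

We use two known geometric facts, and include proofs for completeness. Akian et al. (2021) showed that translation-invariant lattices are the ranges of order-preserving nonexpansive retractions, and related them to the hyperconvex spaces of Aronszajn and Panitchpakdi (1956). The description of sublattices by difference constraints is standard in discrete convex analysis (Murota, 2003). For the link between sublattices and order-preserving Euclidean projections, see Nishimura and Ok (2012).

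Given the retraction, convergence of our lazy scheme combines Gordon's idea with the stochastic approximation theory of Tsitsiklis (1994). The new results are the converses, the general convergence theorem for updates made in place, and the exact threshold.

## 3. Mathematical Formulation

Let $\mathcal S$ be a set of $d$ states. We call a vector in $\mathbb R^d$ a *table*, order tables pointwise, and write $\vee$ and $\wedge$ for pointwise maximum and minimum. The supremum norm is $\|\cdot\|$, the table of ones is $\mathbf 1$, and the indicator of state $t$ is $\mathbf 1_t$. The largest and smallest entries of $x$ are $\max x$ and $\min x$.

A *problem with discount factor* $\gamma\in(0,1)$ has finite action sets and Bellman operator
$$(HV)(s)=\max_a\Big[C(s,a)+\gamma\sum_{t}p(t\mid s,a)\,V(t)\Big],$$
or the same operator with a minimum in place of the maximum. The probabilities may sum to less than one, with the remainder representing termination. Optimal stopping is therefore included. We have
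$$-\gamma\max\,(V-V')^-\;\le\; (HV-HV')(s)\;\le\;\gamma\max\,(V-V')^+, \tag{3.1}$$
and the optimal value function $V^*$ is the unique fixed point of $H$. Our convergence results use only (3.1), so they also apply to the state–action and post-decision forms of Bellman's equation.

**Definition 3.1.** A *shape class* is a nonempty closed set $\mathcal V\subseteq\mathbb R^d$ with $\mathcal V+\mathbb R\mathbf 1=\mathcal V$. It is a *lattice* if any two members have a least upper bound and a greatest lower bound among the members of $\mathcal V$. It is a *sublattice* if it is closed under $\vee$ and $\wedge$.

Monotone functions form a sublattice. Concave functions form a lattice, in which the least upper bound is the concave envelope of the pointwise maximum.

To measure how far a class is from being a lattice, we use the norm
$$N(x)=\max x^++\max x^-.$$
This is the length of the shortest interval containing zero and all entries of $x$. It satisfies $\|x\|\le N(x)\le2\|x\|$. By (3.1), $H$ is a $\gamma$-contraction in both norms.

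**Definition 3.2.** Let $\Lambda(\mathcal V)$ be the least $\lambda\ge1$ such that, for every table $x$, some $V\in\mathcal V$ satisfies
$$N(V-v)\le\lambda\,N(x-v)\quad\text{for all }v\in\mathcal V. \tag{3.2}$$

Taking $V$ nearest to $x$ gives (3.2) with $\lambda=2$, by the triangle inequality. The least $\lambda$ is attained because the solution sets of (3.2) are compact and nested.

**Proposition 3.1.** *For a shape class $\mathcal V$, the following are equivalent.*

*(i) $\mathcal V$ is a lattice.*

*(ii) If $u_1,u_2,w_1,w_2\in\mathcal V$ and $u_1\vee u_2\le w_1\wedge w_2$, then some member of $\mathcal V$ lies between $u_1\vee u_2$ and $w_1\wedge w_2$.*

*(iii) There is a map $R:\mathbb R^d\to\mathcal V$ that preserves order, commutes with adding constants, and fixes every member of $\mathcal V$.*

*(iv) $\Lambda(\mathcal V)=1$.*

*Proof.* See Appendix A. ∎

A map as in (iii) is nonexpansive in $\|\cdot\|$, and $V=R(x)$ satisfies
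$$\min(x-v)\;\le\; V(t)-v(t)\;\le\;\max(x-v)\qquad\text{for all }v\in\mathcal V,\ t\in\mathcal S. \tag{3.3}$$

**Proposition 3.2.** *Let $c(s,t)=\sup_{v\in\mathcal V}\,[v(s)-v(t)]$, which may be infinite. A shape class $\mathcal V$ is a sublattice if and only if*
$$\mathcal V=\{V:\ V(s)-V(t)\le c(s,t)\text{ for all }s,t\}.$$

*Proof.* See Appendix A. ∎

## 4. Algorithm

We first define the family of algorithms to which the converse results apply.

**Definition 4.1.** A *scheme* for $\mathcal V$ consists of a space $\Theta$ of memory states, a measurable readout $\theta\mapsto V_\theta\in\mathcal V$, and a measurable update map $U$. It operates as follows.

> **Step 0.** Choose $\theta^0\in\Theta$. Write $V^n=V_{\theta^n}$, and set $n=1$.
>
> **Step 1.** Receive a state $S^n$ and a stepsize $\alpha^n\in[0,1]$.
>
> **Step 2.** Observe $\hat v^n=(HV^{n-1})(S^n)+w^n$.
>
> **Step 3.** Set $\theta^n=U(\theta^{n-1},S^n,\hat v^n,\alpha^n)$, increment $n$, and return to Step 1.

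The memory may hold a table, coefficients, momentum terms or past observations. A scheme works *in place* if its memory is the estimate itself. For such a scheme, put
$$z^n=(1-\alpha^n)V^{n-1}(S^n)+\alpha^n\hat v^n,$$
and let $x^n$ be $V^{n-1}$ with its entry at $S^n$ replaced by $z^n$. We use three schemes for lattices.

**Lattice–ADP.** Choose any $V^n\in\mathcal V$ that satisfies (3.3) with $x=x^n$, for instance $V^n=R(x^n)$.

**Leveling.** On a sublattice, set
$$V^n(t)=\Big(V^{n-1}(t)\vee\big(z^n-c(S^n,t)\big)\Big)\wedge\big(z^n+c(t,S^n)\big). \tag{4.1}$$
Since $c$ satisfies the triangle inequality, each of the three extended-real functions of $t$ on the right obeys $f(t)\le f(t')+c(t,t')$ whenever $c(t,t')$ is finite. Hence $V^n\in\mathcal V$. Also $V^n(S^n)=z^n$. For monotone functions, $c(s,t)$ is zero when $s\preceq t$ and infinite otherwise, and (4.1) is the operator $\Pi_M$ of Monotone–ADP.

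**The lazy scheme.** Store an unconstrained table $Z$ and read out $V=R(Z)$. Update only the visited entry:
$$Z^n(S^n)=(1-\alpha^n)Z^{n-1}(S^n)+\alpha^n\hat v^n. \tag{4.2}$$

### 4.1. Extension beyond lattices

For other convex classes, we replace $R$ by a map that expands errors almost as little as possible.

**Lemma 4.1.** *If $\mathcal V$ is convex and $\lambda>\Lambda(\mathcal V)$, there is a Lipschitz map $R_\lambda:\mathbb R^d\to\mathcal V$ such that $V=R_\lambda(x)$ satisfies (3.2) for every $x$.*

*Proof.* See Appendix A. ∎

A contraction in $N$ need not tolerate asynchronous updates. We therefore add a slowly moving table, in the spirit of a target network (Mnih et al., 2015), and let it advance only as fast as the least sampled state permits.

**The paced scheme.** Store tables $Y,Z$ and a credit vector $b\in[0,1]^d$, and read out $V=R_\lambda(Y)$. Fix $\beta\in(0,1]$. At iteration $n$:

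1. Update $Z$ by (4.2), and replace $b(S^n)$ by $\min\{1,b(S^n)+\alpha^n\}$.
2. Put $\tau^n=\min\{\alpha^n,\min b\}$, and subtract $\tau^n$ from every entry of $b$.
3. Set $Y^n=Y^{n-1}+\beta\tau^n(Z^{n-1}-Y^{n-1})$.

## 5. Assumptions

Let $(\mathcal F^n)$ be a filtration for which $\theta^0$ is $\mathcal F^0$-measurable, $(S^n,\alpha^n)$ is $\mathcal F^{n-1}$-measurable, and $w^n$ is $\mathcal F^n$-measurable. A *run* is an execution of a scheme satisfying the next two assumptions almost surely.

**Assumption 5.1.** For each state $s$, $\ \sum_n\alpha^n\mathbf 1_{\{S^n=s\}}=\infty$.

**Assumption 5.2.** $\mathbf E[w^n\mid\mathcal F^{n-1}]=0$ and $\sum_n(\alpha^n)^2\,\mathbf E[(w^n)^2\mid\mathcal F^{n-1}]<\infty$.

These cover bounded noise with the usual diminishing stepsizes. They also cover exact backups with constant stepsizes.

**Definition 5.1.** A scheme is *safe at $\gamma$* if $V^n\to V^*$ almost surely in every run of every problem with discount factor $\gamma$ and $V^*\in\mathcal V$.

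**Definition 5.2.** We consider three properties of a scheme.

- It is *continuous* if, for each $B$, there is a nonempty, compact, convex, finite-dimensional set of memories that is invariant under updates with $|\hat v|\le B$. For these memories and observations, the readout and the update must be continuous, and a zero stepsize must change nothing.
- It is *settling* if, for each table $x$, some run of the one-period problem $HV\equiv x$ has estimates that converge with positive probability. Nothing is required of the limit.
- It is *responsive* if $U(\theta,s,y,\alpha)=\theta$ with $\alpha>0$ implies $V_\theta(s)=y$.

### 5.1. Remarks on scope

Continuity and settling are alternative hypotheses. The second places no restriction on the memory or on the form of the update. Responsiveness says that the scheme never stands still when an observation disagrees with its estimate. Any update that keeps the value $z^n$ is responsive.

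A scheme sees only backups of its own estimates. Methods that use the transitions themselves, such as gradient temporal-difference learning (Sutton et al., 2009) and approximate linear programming (de Farias and Van Roy, 2003), fall outside Definition 4.1. Safety also requires convergence from every initial memory, as the guarantee for Monotone–ADP does.

## 6. Convergence Analysis

Throughout, $\mathcal V$ is a shape class.

**Theorem 1 (Convergence).** *Consider one of the following:*

*(a) the lazy scheme on a lattice;*

*(b) Lattice–ADP on a lattice that is the closure of its interior;*

*(c) leveling on a sublattice.*

*In every run of every problem, almost surely,*
$$\limsup_n\|V^n-V^*\|\le\frac{2}{1-\gamma}\,\min_{v\in\mathcal V}\|v-V^*\|.$$
*In particular, these schemes are safe at every $\gamma<1$. In case (a), the estimates converge even when $V^*\notin\mathcal V$.*

**Theorem 2 (Enforceable structures).** *The following are equivalent.*

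*(i) $\mathcal V$ is a lattice.*

*(ii) For every $\gamma<1$, some continuous scheme is safe at $\gamma$.*

*(iii) For every $\gamma<1$, some settling scheme is safe at $\gamma$.*

*If $\mathcal V$ is not a lattice, there are $4d$ optimal stopping problems with value functions in $\mathcal V$ such that every continuous or settling scheme fails on at least one of them.*

**Theorem 3 (Responsive schemes).** *A continuous responsive scheme that is safe at $\gamma$ exists for every $\gamma<1$ if and only if $\mathcal V$ is a sublattice.*

**Theorem 4 (Critical discount factor).** *Let $\gamma_c=1/\Lambda(\mathcal V)\in[1/2,1]$. If $\gamma>\gamma_c$, no continuous scheme is safe at $\gamma$, even for problems with a single action. If $\gamma<\gamma_c$ and $\mathcal V$ is convex, the paced scheme with suitable $\lambda$ and $\beta$ is continuous and safe at $\gamma$.*

The idea behind Theorem 1 is to measure the error from a function that satisfies the constraints with slack. Restoring the structure then never worsens the coordinates whose errors are largest. For the converses, we feed the scheme a fixed table outside $\mathcal V$ and see where it comes to rest. We then construct a problem with $V^*\in\mathcal V$ whose backups at that resting point equal the same table.

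### 6.1. Proof of Theorem 1

Write $\alpha^n(t)=\alpha^n\mathbf 1_{\{t\in G^n\}}$, where $G^n$ is an $\mathcal F^{n-1}$-measurable set containing $S^n$. Unless stated otherwise, $G^n=\{S^n\}$. Define the accumulated noise by $W^0=0$ and
$$W^n(t)=(1-\alpha^n(t))\,W^{n-1}(t)+\alpha^n(t)\,w^n.$$

**Lemma 6.1.** *$W^n\to0$ almost surely.*

*Proof.* See Appendix A. ∎

Fix a sample path on which Lemma 6.1 and Assumption 5.1 hold.

**Lemma 6.2.** *Let $0\le\gamma<1$, $\eta\ge0$ and $\kappa>0$. Suppose that tables $e^n,\tilde e^n$ and numbers $g^n$ satisfy, for all $t$ and all large $n$,*
$$\tilde e^n(t)=(1-\alpha^n(t))\,e^{n-1}(t)+\alpha^n(t)(g^n+w^n),\qquad |g^n|\le\gamma\|e^{n-1}\|+\eta, \tag{6.1}$$
$$\min\{\tilde e^n(t),\,\kappa-\|\tilde e^n\|\}\le e^n(t)\le\max\{\tilde e^n(t),\,\|\tilde e^n\|-\kappa\}. \tag{6.2}$$
*Then $\limsup_n\|e^n\|\le\eta/(1-\gamma)$.*

*Proof.* Put $y^n=e^n-W^n$ and $\tilde y^n=\tilde e^n-W^n$. Then
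$$\tilde y^n(t)=(1-\alpha^n(t))\,y^{n-1}(t)+\alpha^n(t)\,g^n.$$
Once $\|W^n\|\le\kappa/4$, inequality (6.2) gives
$$y^n(t)\le\max\{\tilde y^n(t),\,\|\tilde y^n\|-\kappa/2\}, \tag{6.3}$$
and the same holds for $-y^n$ and $-\tilde y^n$. Thus
$$\|y^n\|\le\|\tilde y^n\|\le\max\{\|y^{n-1}\|,|g^n|\}.$$
Since $|g^n|\le\gamma\|y^{n-1}\|+\kappa+\eta$ for large $n$, the sequence $y^n$ is bounded.

Let $L=\limsup\|y^n\|=\limsup\|e^n\|$, and suppose that $L>\eta/(1-\gamma)$. Choose $\ell$ with
$$\max\{\gamma L+\eta,\ L-\kappa/2\}<\ell<L.$$
For large $n$ we have $|g^n|\le\ell$ and $\|\tilde y^n\|-\kappa/2\le\ell$. By (6.3),
$$(y^n(t)-\ell)^+\le(1-\alpha^n(t))\,(y^{n-1}(t)-\ell)^+.$$
The left side tends to zero by Assumption 5.1. The same argument applies to $-y^n$, so $L\le\ell$, a contradiction. ∎

*Proof of Theorem 1.* Fix $v\in\mathcal V$, and put
$$g^n=(HV^{n-1}-v)(S^n),\qquad \eta=(1+\gamma)\|v-V^*\|.$$
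By (3.1), $|g^n|\le\gamma\|V^{n-1}-v\|+\eta$. We verify the hypotheses of Lemma 6.2 in each case.

*Case (a).* Take $e^n=\tilde e^n=Z^n-v$. Since $\|V^n-v\|\le\|e^n\|$, condition (6.1) holds, and (6.2) is trivial.

*Case (b).* Take $v$ in the interior of $\mathcal V$, and choose $\kappa>0$ with $v\pm\kappa\mathbf 1_t\in\mathcal V$ for all $t$. Let $e^n=V^n-v$ and $\tilde e^n=x^n-v$, so that (6.1) holds. Applying (3.3) to $v-\kappa\mathbf 1_t$ gives
$$e^n(t)+\kappa\le\max\{\tilde e^n(t)+\kappa,\ \|\tilde e^n\|\}.$$
This is the upper bound in (6.2). The lower bound follows in the same way from $v+\kappa\mathbf 1_t$.

*Case (c).* Call $s$ and $t$ *twins* if $V(s)-V(t)$ is constant over $V\in\mathcal V$, and let $G^n$ be the set of twins of $S^n$. Take $v$ in the relative interior of the polyhedron $\mathcal V$. There is then a $\kappa>0$ with $v(s)-v(t)\le c(s,t)-\kappa$ for all pairs that are not twins.

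Let $e^n=V^n-v$, which takes equal values at twins, and define $\tilde e^n$ by (6.1). For $t\in G^n$, formula (4.1) gives $e^n(t)=\tilde e^n(t)=z^n-v(S^n)$. For the other states it gives
$$\min\{\tilde e^n(t),\,\tilde e^n(S^n)+\kappa\}\le e^n(t)\le\max\{\tilde e^n(t),\,\tilde e^n(S^n)-\kappa\}.$$
Hence (6.2) holds.

In all three cases, Lemma 6.2 yields
$$\limsup_n\|V^n-V^*\|\le\frac{\eta}{1-\gamma}+\|v-V^*\|=\frac{2\|v-V^*\|}{1-\gamma}.$$
The permitted choices of $v$ are dense in $\mathcal V$, which proves the bound.

Finally, $H\circ R$ is a $\gamma$-contraction with some fixed point $Z^*$. In case (a), Lemma 6.2 with $e^n=\tilde e^n=Z^n-Z^*$ and $\eta=0$ gives $V^n\to R(Z^*)$. ∎

The same argument covers finite horizons with each $V_t^*\in\mathcal V$. If the estimates for period $t+1$ converge to $V_{t+1}^*$, then Lemma 6.2 applies in period $t$ with $\gamma=0$ and any $\eta>\|v-V_t^*\|$. Backward induction recovers the theorem of Jiang and Powell as a special case.

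### 6.2. Proofs of Theorems 2 and 3

**Lemma 6.3 (Traps).** *Let $x$ be a table, $j$ a state and $\delta>0$. Suppose that $u\in\mathcal V$ and $u\le x$. For every $\gamma$ close enough to $1$, there is an optimal stopping problem with $V^*\in\mathcal V$ such that $HV=x$ throughout the open set*
$$O=\{V:\ V(j)<u(j)-\delta\},$$
*while $V^*$ is at distance at least $\delta$ from $O$. If $w\in\mathcal V$ and $w\ge x$, the same holds for $O=\{V:V(j)>w(j)+\delta\}$.*

*Proof.* Put $r=\max(x-u)$ and $v=u+r\mathbf 1$. Then $v\in\mathcal V$ and $v\ge x$. At state $s$, the controller may stop and collect $x(s)$, or collect $v(s)-\gamma v(j)$ and move to $j$. Thus
$$(HV)(s)=\max\{x(s),\ v(s)+\gamma(V(j)-v(j))\}.$$
We have $Hv=v$, so $V^*=v$ and $V^*(j)\ge u(j)$.

Take $\gamma\ge r/(r+\delta)$. For $V\in O$, the continuation value is at most
$$u(s)+r-\gamma(r+\delta)\le u(s)\le x(s),$$
so $HV=x$. The second statement is symmetric and uses a minimization problem. ∎

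We call each such set $O$ a *trap*. A *sweep with data $x$* visits every state once, in a fixed order, and supplies the observation $x(s)$ at state $s$.

**Lemma 6.4 (Resting points).** *Fix a continuous scheme, a table $x$ and a state $s_0$. There is a $\bar V\in\mathcal V$ with the following property. For each neighborhood $O$ of $\bar V$, there are a memory and a sweep with data $x$ and positive stepsizes that returns this memory to itself, with all estimates during the sweep in $O$. If the scheme is responsive, then $\bar V(s_0)=x(s_0)$.*

*Proof.* Take the invariant compact convex set for $B=\|x\|$, and fix $a\in(0,1]$. Consider the sweep that uses stepsize $a$ at $s_0$ and then stepsize $1/m$ at every other state. It defines a continuous map of this set into itself. By Brouwer's theorem it has a fixed point $\theta_m$.

Pass to a subsequence along which $\theta_m\to\theta$. A zero stepsize changes nothing, so continuity gives
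$$U(\theta,s_0,x(s_0),a)=\theta.$$
It follows that all intermediate memories of the $m$-th sweep also tend to $\theta$. Set $\bar V=V_\theta$. If the scheme is responsive, the displayed equation implies $\bar V(s_0)=x(s_0)$. ∎

Suppose that $\bar V$ lies in a trap for $x$. Repeating the sweep forever is then a run of the corresponding stopping problem, with exact backups, and it stays away from $V^*$.

*Proof of Theorem 2.* If $\mathcal V$ is a lattice, the lazy scheme is continuous, with invariant sets $[-B,B]^d$. It is safe and settling by Theorem 1.

Suppose that $\mathcal V$ is not a lattice. By Proposition 3.1, there are $u_1,u_2,w_1,w_2\in\mathcal V$ such that the nonempty box between $x=u_1\vee u_2$ and $w_1\wedge w_2$ misses $\mathcal V$. The box is compact and $\mathcal V$ is closed. Hence, for some $\delta>0$, the $4d$ sets
$$\{V(j)<u_i(j)-\delta\},\qquad\{V(j)>w_i(j)+\delta\},\qquad i=1,2,\quad j\in\mathcal S,$$
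cover $\mathcal V$. For a common $\gamma<1$, each is a trap for $x$.

A continuous scheme has a resting point in one of these traps, so it fails on the corresponding problem.

For a settling scheme, take a run of the one-period problem $HV\equiv x$ that converges with positive probability. Any limit belongs to $\mathcal V$, and the traps are open. So there are a trap $O$ and a deterministic $n_0$ such that the event
$$E=\{V^n\in O\text{ for all }n\ge n_0\}$$
has positive probability. Start a run of the stopping problem for $O$ from $\theta^{n_0}$, reusing the states, stepsizes and noise of the iterations after $n_0$. By induction, the two runs coincide on $E$. The new run therefore fails to converge to $V^*$ on $E$. ∎

*Proof of Theorem 3.* On a sublattice, leveling is responsive, and it is safe by Theorem 1. Its update is continuous and satisfies (3.3). For any $v\in\mathcal V$, observations bounded by $B$ therefore leave the compact convex set $\{V\in\mathcal V:\|V-v\|\le B+\|v\|\}$ invariant.

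For the converse, Theorem 2 lets us assume that $\mathcal V$ is a lattice but not a sublattice. By symmetry, suppose that $u_1,u_2\in\mathcal V$ and $x=u_1\vee u_2\notin\mathcal V$. Their least upper bound $w$ in $\mathcal V$ satisfies $w(s_0)=x(s_0)+2\delta$ for some $s_0$ and some $\delta>0$.

A continuous responsive scheme has a resting point with $\bar V(s_0)=x(s_0)$. The function $\bar V+\delta\mathbf 1\in\mathcal V$ is smaller than $w$ at $s_0$, so it cannot dominate both $u_1$ and $u_2$. Thus $\bar V(j)<u_i(j)-\delta$ for some $i$ and $j$. The resting point lies in one of $2d$ traps, whose discount factor can be chosen independently of the scheme. ∎

In both converses, the table $x$ and the test problems depend only on $\mathcal V$. Responsiveness is used only for the observation $x(s_0)$. The conclusions therefore also apply to schemes whose estimates or coefficients are truncated to a sufficiently large box.

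### 6.3. Proof of Theorem 4

*Part 1: $\gamma>\gamma_c$.* By Definition 3.2, there is a table $x$ such that every $V\in\mathcal V$ satisfies
$$N(x-v)<\gamma N(V-v)\quad\text{for some }v\in\mathcal V.$$
Necessarily $x\notin\mathcal V$. Let $\bar V$ be a resting point for $x$, and choose such a $v$ for $V=\bar V$.

We first shift $v$ so that the inequality holds separately above and below. Let $p=\min(x-v)$ and $q=\max(x-v)$. Then $p<q$, since $x\notin\mathcal V$. Put
$$a_-=\big(p-\min(\bar V-v)\big)^+,\qquad a_+=\big(\max(\bar V-v)-q\big)^+.$$
We have $N(\bar V-v)\le N(x-v)+a_-+a_+$ and $N(x-v)\ge q-p$. Consequently,
$$a_-+a_+>(1/\gamma-1)(q-p). \tag{6.4}$$
Define
$$h=p+(q-p)\frac{a_-}{a_-+a_+},\qquad v^*=v+h\mathbf 1\in\mathcal V.$$
If $a_+=0$, then $h=q$ and $x\le v^*$. If $a_+>0$, then (6.4) gives $a_+>(1/\gamma-1)(q-h)$, and hence
$$0<\max(x-v^*)=q-h<\gamma(q-h+a_+)=\gamma\max(\bar V-v^*).$$
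The symmetric statements hold for $a_-$. Thus $\bar V\ne v^*$, and for each $s$ with $x(s)\ne v^*(s)$ there is a state $j(s)$ such that
$$0<\frac{(x-v^*)(s)}{\gamma\,(\bar V-v^*)(j(s))}<1. \tag{6.5}$$

Choose a neighborhood of $\bar V$, bounded away from $v^*$, on which all of these inequalities persist. Take the sweep supplied by Lemma 6.4, and let $V^{(s)}$ be the estimate just before $s$ is visited. Let $p_s$ be the ratio in (6.5) with $V^{(s)}$ in place of $\bar V$. If $x(s)=v^*(s)$, put $p_s=0$ and $j(s)=s$.

Consider the problem that moves from $s$ to $j(s)$ with probability $p_s$, terminates otherwise, and pays $v^*(s)-\gamma p_sv^*(j(s))$. Its operator is
$$(HV)(s)=v^*(s)+\gamma p_s\,(V-v^*)(j(s)).$$
Its value function is $v^*$, and $(HV^{(s)})(s)=x(s)$ for every $s$. The repeated sweep is a run of this problem that does not converge to $v^*$.

*Part 2: $\gamma<\gamma_c$.* Choose $\lambda>\Lambda(\mathcal V)$ with $\gamma\lambda<1$. Let $K$ be a Lipschitz constant of $R_\lambda$ in the norm $N$. The map $F=H\circ R_\lambda$ is $K$-Lipschitz. When $V^*\in\mathcal V$, it also satisfies
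$$N(F(Y)-V^*)\le\gamma\lambda\,N(Y-V^*).$$
Choose $m$ large and then $\beta$ small, so that
$$\rho:=\gamma\lambda+4e^{-m}+4K\beta(m+2)<1.$$
These choices do not depend on the problem. The scheme is continuous, with invariant sets $[-B,B]^{2d}\times[0,1]^d$.

*Step 1: $\sum_n\tau^n=\infty$.* Otherwise the remaining sum is eventually less than $1/2$. By Assumption 5.1, each credit subsequently reaches $1$, and it then stays above $1/2$. From that point on, $\tau^n\ge\alpha^n/2$. This contradicts $\sum_n\alpha^n=\infty$.

*Step 2: $Z$ tracks $F(Y)$.* For large $n$, let $k=k(n)$ be the largest index with $\sum_{k<i\le n}\tau^i\ge m+1$. This sum is at most $m+2$, and $k(n)\to\infty$. Since credits stay in $[0,1]$, every state satisfies $\sum_{k<i\le n}\alpha^i(t)\ge m$. Put
$$D_i=\max\{N(Y^i-V^*),\,N(Z^i-V^*)\},\qquad M_n=\max_{k\le i<n}D_i.$$

The number $(Z^n-W^n)(t)$ is a convex combination of $(Z^k-W^k)(t)$ and the values $F(Y^i)(t)$ for $k\le i<n$. The first term has weight at most $e^{-m}$. Moreover,
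$$N(Z^k-F(Y^k))\le2M_n,\qquad N(Y^i-Y^k)\le2\beta(m+2)M_n.$$
It follows that
$$\|Z^n-F(Y^k)\|\le\big(2e^{-m}+2K\beta(m+2)\big)M_n+\|W^k\|+\|W^n\|.$$
Using $N\le2\|\cdot\|$ and Lemma 6.1, we obtain
$$N(Z^n-V^*)\le\rho M_n+o(1). \tag{6.6}$$

*Step 3: convergence.* The table $Y^n$ is a convex combination of $Y^{n-1}$ and $Z^{n-1}$. Together with (6.6), this gives
$$D_n\le\max\{D_{n-1},\ \rho\max_{i<n}D_i+1\}$$
for large $n$. Hence $L=\limsup D_n$ is finite. By (6.6), $\limsup N(Z^n-V^*)\le\rho L$. Since $\sum\tau^n=\infty$, the same bound holds for the running averages $Y^n$. Thus $L\le\rho L$, so $L=0$ and $V^n=R_\lambda(Y^n)\to V^*$. ∎

## 7. Applications

The table summarizes the consequences for continuous schemes.

| Structure | Critical discount factor | Responsive scheme for all $\gamma$ |
|---|---|---|
| Monotone, Lipschitz, state aggregation | $1$ | yes |
| Concave or convex, on a set with three collinear points | $1$ | no |
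| Supermodular on $\{0,1\}^2$ | $4/5$ | no |
| Supermodular, $L^\natural$-concave or separable, on a grid of dimension at least 2 | between $1/2$ and $4/5$ | no |
| Separable in $k=2^m-1\ge3$ binary variables | between $\frac12$ and $\frac12+\frac1{2k}$ | no |

### 7.1. Least squares and basis functions

Jiang and Powell propose a basis function update that changes the coefficients as little as possible, subject to monotonicity and to $V^n(S^n)=z^n$. Suppose that the features span the constants and that the coefficients are confined to a large box. The update is then a continuous polyhedral projection, and it is responsive. By the proof of Theorem 3, it fails on some discounted problem unless the representable monotone functions form a sublattice. For a cone, Proposition 3.2 says that this means a monotone lookup table over aggregated states.

For the Euclidean projection $P$ onto a convex class, failure also occurs under uniform sampling and diminishing stepsizes, from a whole neighborhood of starting points.

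**Proposition 7.1.** *Let $\mathcal V$ be convex but not a sublattice. There are a stopping problem with $V^*\in\mathcal V$, a point $\bar V\in\mathcal V$ and constants $r,K>0$ with the following property. Sample states independently and uniformly, with deterministic stepsizes and noise of conditional variance at most one. Then $V^n=P(x^n)$ fails to converge to $V^*$ with probability at least*
$$1-r^{-2}\Big(\|V^0-\bar V\|_2^2+K\sum_n(\alpha^n)^2\Big).$$

*Proof.* See Appendix A. ∎

On a sublattice, in contrast, $P$ satisfies (3.3). Indeed, $P(x)\wedge(v+\max(x-v)\mathbf 1)$ belongs to $\mathcal V$ and is no farther from $x$ in any coordinate, so it equals $P(x)$. The lower bound is symmetric. Among convex classes with nonempty interior, least squares is therefore safe at all discount factors exactly on the sublattices.

### 7.2. Concavity

Let $\mathcal S\subset\mathbb R^k$, and let $\mathcal V$ consist of the restrictions of concave functions. This class is convex, and it contains $s\mapsto-\|s\|_2^2$ in its interior. The least concave majorant
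$$R(x)(s)=\max\Big\{\sum_t\mu_tx(t):\ \mu\ge0,\ \sum_t\mu_t=1,\ \sum_t\mu_t\,t=s\Big\}$$
satisfies Proposition 3.1(iii). Theorem 1 therefore gives a convergent concavity-preserving algorithm in every dimension. The same argument with greatest minorants applies to convex and $K$-convex functions, since both classes are closed under $\vee$.

Least squares can fail for concavity even when the Bellman operator preserves the class.

**Proposition 7.2.** *Let $\mathcal V$ be the concave functions on $\{1,2,3,4\}$, and let $HV=0.9\,V(4)\mathbf 1$, so that $H\mathcal V\subseteq\mathcal V$ and $V^*=0$. Consider either the update $V^n=P(x^n)$ or the update*
$$V^n=\arg\min\{\|V-V^{n-1}\|_2:\ V\in\mathcal V,\ V(S^n)=z^n\}.$$
*There is a run with exact backups and square-summable stepsizes in which $\|V^n\|\to\infty$.*

*Proof.* See Appendix A. ∎

The second update is the defining principle of Monotone–ADP, with concavity in place of monotonicity. The mechanism is extrapolation, as in the linear example of Tsitsiklis and Van Roy (1996).

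### 7.3. Supermodularity and separability

**Proposition 7.3.** *(i) On a product grid with at least two nontrivial coordinates, suppose that $\mathcal V$ contains the affine functions and consists of supermodular functions. Then $\gamma_c\le4/5$. Equality holds for the class of all supermodular functions on $\{0,1\}^2$.*

*(ii) For separable functions on $\{-1,1\}^k$, where $k+1$ is a power of two, $\gamma_c\le(k+1)/(2k)$.*

*Proof.* See Appendix A. ∎

Part (ii) shows that the universal lower bound $\gamma_c\ge1/2$ cannot be improved.

## 8. Conclusion

We have characterized the structures that continuous or settling ADP schemes can enforce at every discount factor: they are the lattices. Continuous schemes that respond to every observation are limited further, to classes defined by bounds on differences, where the natural extension of Monotone–ADP converges. For any other convex class, Theorem 4 locates the discount factor at which enforcement by a continuous scheme becomes impossible.

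The results are asymptotic, and Theorem 4 leaves the boundary case $\gamma=\gamma_c<1$ open. The converses concern discounted problems and assume only that $V^*\in\mathcal V$. Proposition 7.2 shows that the stronger assumption $H\mathcal V\subseteq\mathcal V$ does not rescue least squares, but we do not have a classification under that assumption.

## Appendix A. Proofs

**Proof of Proposition 3.1.** If (i) holds, the least upper bound of $u_1$ and $u_2$ gives (ii).

Assume (ii). Let $A$ and $B$ be nonempty subsets of $\mathcal V$, with every member of $A$ below every member of $B$. If both are finite, induction on $|A|$ and then on $|B|$ gives a member of $\mathcal V$ between them. The same follows for arbitrary $A$ and $B$ by the finite intersection property, since order intervals are compact and $\mathcal V$ is closed.

Taking $B$ to be the set of all upper bounds of $A$ in $\mathcal V$ shows that every nonempty subset bounded above has a least upper bound. The symmetric statement also holds, which gives (i). Define $R(x)$ as the least upper bound of $\{v\in\mathcal V:v\le x\}$. By translation invariance, this set is nonempty and has an upper bound in $\mathcal V$. The map $R$ has the three properties in (iii).

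Next, (iii) implies (3.3), which implies (3.2) with $\lambda=1$. This gives (iv).

Finally, assume (iv). Given functions as in (ii), put $x=u_1\vee u_2$ and choose $V$ satisfying (3.2) with $\lambda=1$. Taking $v=u_i+h\mathbf 1$ with $h$ large gives
$$h-\min(V-u_i)\le h-\min(x-u_i)\le h,$$
so $V\ge u_i$. Taking $v=w_i-h\mathbf 1$ similarly gives $V\le w_i$. ∎

**Proof of Proposition 3.2.** Difference constraints are preserved by $\vee$ and $\wedge$. Conversely, let $\mathcal V$ be a sublattice, let $x$ satisfy the constraints, and fix $\varepsilon>0$. By the definition of $c$ and translation invariance, for each pair $s,t$ there is a $v_{st}\in\mathcal V$ with
$$v_{st}(s)=x(s),\qquad v_{st}(t)\le x(t)+\varepsilon.$$
The function $\bigvee_s\bigwedge_tv_{st}\in\mathcal V$ lies between $x$ and $x+\varepsilon\mathbf 1$. Since $\mathcal V$ is closed, $x\in\mathcal V$. ∎

**Proof of Lemma 4.1.** All distances in this proof are measured in $N$. The solutions of (3.2) with constant $\Lambda=\Lambda(\mathcal V)$ form a nonempty compact set for each $x$, and this correspondence has a closed graph. It therefore has a Borel selection $\sigma$.

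Let $D(x)$ be the distance from $x$ to $\mathcal V$, and choose $\varepsilon\in(0,1)$ with $\Lambda(1+\varepsilon)\le\lambda$. Define $R_\lambda(x)$ as the average of $\sigma$ over the ball of radius $r=\varepsilon D(x)$ about $x$, with $R_\lambda(x)=x$ when $r=0$. This average belongs to $\mathcal V$ by convexity. For $v\in\mathcal V$,
$$N(R_\lambda(x)-v)\le\Lambda\big(N(x-v)+\varepsilon D(x)\big)\le\lambda N(x-v).$$

It remains to prove the Lipschitz property. Let $h=N(x-x')$, and let $\bar x\in\mathcal V$ be nearest to $x$. If $h\ge r/4$, the last inequality with $v=\bar x$ gives
$$N(R_\lambda(x)-R_\lambda(x'))\le\lambda(2D(x)+h)\le\lambda(8/\varepsilon+1)h.$$

If $h<r/4$, both averaging balls contain the ball of radius $r-2h$ about $x$, and both lie in the ball of radius $r+2h$. The total variation distance between their uniform distributions is thus at most
$$1-\Big(\frac{r-2h}{r+2h}\Big)^d\le\frac{4dh}{r}.$$
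On the larger ball, $N(\sigma-\bar x)\le2(D(x)+r+2h)\le5D(x)$. The two averages therefore differ by at most $40dh/\varepsilon$. ∎

**Proof of Lemma 6.1.** By Assumption 5.2 and martingale convergence, $\sum_n\alpha^n(t)w^n$ converges almost surely. Let $r^n\to0$ be its tail after index $n$. Then
$$W^n(t)+r^n=(1-\alpha^n(t))\big(W^{n-1}(t)+r^{n-1}\big)+\alpha^n(t)\,r^{n-1}.$$
Since $\sum_n\alpha^n(t)=\infty$, the left side tends to zero. ∎

**Proof of Proposition 7.1.** By symmetry, take $u_1,u_2\in\mathcal V$ with $x=u_1\vee u_2\notin\mathcal V$, and put $\bar V=P(x)$. Translation invariance implies that the entries of $\bar V-x$ sum to zero. They are not all zero, so $\bar V(j)<x(j)=u_i(j)$ for some $i$ and $j$. By Lemma 6.3, some trap contains a closed Euclidean ball of radius $r>0$ about $\bar V$.

While $V^{n-1}$ is in this ball, the observation is $x(S^n)+w^n$. Average over $S^n$ and $w^n$, given the earlier iterations. Since $P$ is nonexpansive in the Euclidean norm,
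$$\mathbf E\|V^n-\bar V\|_2^2\le\|V^{n-1}-\bar V\|_2^2+\frac{2\alpha^n}{d}\big\langle V^{n-1}-\bar V,\ x-V^{n-1}\big\rangle+K(\alpha^n)^2,$$
where $K=1+(\|x-\bar V\|+r)^2$. The inner product is nonpositive, because $\langle V-\bar V,x-\bar V\rangle\le0$ for all $V\in\mathcal V$. Stop the process when it first leaves the ball. Markov's inequality bounds the probability of ever leaving by $r^{-2}(\|V^0-\bar V\|_2^2+K\sum_n(\alpha^n)^2)$. ∎

**Proof of Proposition 7.2.** Concavity means $\langle n_i,V\rangle\le0$ for $n_1=(1,-2,1,0)$ and $n_2=(0,1,-2,1)$. These two vectors span the orthogonal complement of the affine tables. If $A$ is affine and $\mu_1,\mu_2\ge0$, then $P(A+\mu_1n_1+\mu_2n_2)=A$. With $\phi=(1,2,3,4)/10$, we have
$$-\mathbf 1_3=-\phi+0.1\,n_1+0.4\,n_2. \tag{A.1}$$
Also, if $P(V-\mu\mathbf 1_3)$ has third entry $z$, then it is the concave table nearest to $V$ with third entry $z$. This is because the two squared distances differ by a constant on the set of such tables.

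Let $g(V)=V(3)-0.9V(4)$. Start at $V=-(1,2,3,4)$, where $g=0.6$. In cycle $m$, visit states $1,2,4$ with stepsize $\varepsilon/m$, and then state $3$ with stepsize $1/m$. We show by induction that, for a small absolute constant $\varepsilon>0$, each cycle begins at an affine $V$ with $\|V\|\le10g(V)$ and $g(V)>0$. Write $g=g(V)$. All implied constants below are absolute.

Either update moves the estimate by at most $2|z-V(s)|$ in Euclidean norm. For the second update, this follows by comparison with a constant shift. The first three visits therefore produce $V'=V+O(\varepsilon g/m)$.

By (A.1), if $\varepsilon$ is small and $\mu\ge g/(2m)$, then $P(V'-\mu\mathbf 1_3)$ is the affine part of $V'$ minus $\mu\phi$. At the fourth visit, the first update equals this projection with $\mu=(1+O(\varepsilon))g/m$. The second equals it with $\mu=(1+O(\varepsilon))g/(0.3m)$, which is the value that makes the third entry $z$. In both cases, the cycle ends at an affine table
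$$V-\mu\phi+O(\varepsilon\mu).$$

The value of $g$ increases by $(0.06+O(\varepsilon))\mu$, while the norm increases by at most $(0.4+O(\varepsilon))\mu$. The induction hypothesis is preserved. Moreover, $g$ grows by a factor of at least $1+0.05/m$ in cycle $m$, so it tends to infinity. ∎

**Proof of Proposition 7.3.** *(i)* Rescale two coordinates to obtain affine functions $p$ and $q$ with minimum $0$ and maximum $1$, and let $x=p\vee q$. Fix any other coordinates. A supermodular $V$ satisfies
$$V(1,0)+V(0,1)\le V(0,0)+V(1,1).$$
At least one of the following must therefore hold:
$$V(1,0)\le\tfrac34,\qquad V(0,1)\le\tfrac34,\qquad V(0,0)\ge\tfrac14,\qquad V(1,1)\ge\tfrac54.$$
Choose, respectively, $v=p+1$, $v=q+1$, $v=p+q-1$ or $v=0$. In each case $N(x-v)=1$ and $N(V-v)\ge5/4$. Hence $\Lambda(\mathcal V)\ge5/4$.

On $\{0,1\}^2$, supermodularity is the single inequality $\langle n,V\rangle\le0$, where $n$ equals $1$ at the two off-diagonal points and $-1$ at the other two. For $x\notin\mathcal V$, put $\mu=\langle n,x\rangle/4>0$ and $V=x-\mu n\in\mathcal V$.

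Given $v\in\mathcal V$, let $[l,u]$ be the shortest interval containing zero and the entries of $e=x-v$. Write the smaller off-diagonal entry of $e$ as $l+a$, and the larger diagonal entry as $u-b$. Then
$$4\mu\le\langle n,e\rangle\le a+b.$$
The entries of $V-v$ lie in $[\,l-(\mu-a)^+,\ u+(\mu-b)^+\,]$. Since $4\mu\le a+b$ and $0\le a,b\le u-l$, at most one of these two extensions is positive, and it is at most $(u-l)/4$. Thus $N(V-v)\le\frac54N(x-v)$.

*(ii)* We use the Hadamard configuration familiar from the Jung constant of $\ell_1^k$ (Dol'nikov, 1987). Delete the constant column of a Sylvester–Hadamard matrix of order $k+1$. The resulting rows $h_0,\dots,h_k\in\{-1,1\}^k$ sum to zero, and $\|h_i-h_j\|_1=k+1$ for $i\ne j$.

Put $v_i(s)=\langle h_i,s\rangle$ and $x=\frac12(\bigvee_iv_i+\bigwedge_iv_i)$. Then $\|x-v_i\|\le(k+1)/2$, so $N(x-v_i)\le k+1$. A separable function has the form $V(s)=a_0+\langle a,s\rangle$, and it satisfies
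$$N(V-v_i)\ge2\|a-h_i\|_1\ge2\big(k-\langle a,h_i\rangle\big).$$
The right side averages to $2k$ over $i$. Hence $\Lambda(\mathcal V)\ge2k/(k+1)$. ∎
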